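# Correlation Robust Influence Without Flows or Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a direct proof of the theorem of Chen, Lim, Padmanabhan and Natarajan that the worst-case expected influence of a seed set, over all couplings of known edge probabilities, is the value of a linear program with one variable per node. The published derivation rests on a theorem about distributionally robust maximum flows. Ours checks one inequality per edge in each direction. The influence probabilities of any coupling form a feasible point, and any feasible point yields a coupling that is no more influential, obtained by shifting one uniform random variable modulo 1. The proof uses no flows, duality, shortest paths or outside results. The shortest path formula, an explicit worst-case distribution, submodularity and the worst-case conditional value at risk then follow in a few lines each.

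## 1 Introduction

Whether a message crosses a social network depends on many individual acts of transmission. The frequency of each act can often be estimated, but their joint behavior is much harder to learn. A planner who chooses where to start the message may therefore want a guarantee that holds under every form of dependence.

In the live-edge model of [Kempe et al., 2003], each edge $(i,j)$ of a directed graph $G=(V,E)$ is live with probability $p_{ij}$. A seed set $S$ influences the nodes it can reach along live edges. When the edges are independent, the expected number of influenced nodes is #P-hard to compute [Chen et al., 2010].

The *correlation robust* model of [Chen et al., 2020b], [Chen et al., 2025] keeps the probabilities $p_{ij}$ and lets an adversary choose the joint distribution. Its main result, Theorem 1 in both papers, is that the adversary's problem, which has $2^{|E|}$ variables, has the same value as a linear program with $|V|$ variables. The structural and algorithmic theory of the model is built on this result. It is derived there by writing influence as a maximum flow and applying the work of [Chen et al., 2020a].

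Our aim is to prove the theorem from the definition of reachability alone.

### 1.1 Contributions

The theorems below are due to [Chen et al., 2020b], [Chen et al., 2025]. What we contribute is their proofs, arranged as follows.

1. After discussing earlier work in Section 2, we prove the main theorem in Section 3, for every directed graph, every seed set and all probabilities in $[0,1]$. The argument takes two paragraphs. Table 1 compares it with the published treatment.

2. In Section 3.1, we recover the closed form of the optimal solution and the structure of worst-case distributions. Our coupling also repairs a boundary case in the published recipe (Remark 1).

3. In Sections 4 and 5, we deduce submodularity, the greedy guarantee and the worst-case conditional value at risk (CVaR). The CVaR result needs neither a minimax theorem nor a second linear program.

| | [Chen et al., 2025] | This paper |
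|---|---|---|
| Reformulation | Maximum flow in an auxiliary graph | None |
| Imported result | Distributionally robust maximum flows | None |
| Lower bound on likelihoods | Union bound along each path | One inequality per edge |
| Input to the coupling | The optimal solution | Any feasible point |
| Rule for live edges | Two cases | One formula |

Table 1: Ingredients of the two treatments.

## 2 Related Work and Preliminaries

Sharp bounds from marginal information have a long history, including [Hailperin, 1965] and [Meilijson and Nádas, 1979]. Network reliability under unknown dependence was studied in [Zemel, 1982], [Weiss, 1986] and [Rhee, 1989], and the worst-case probability of reaching a single target is classical. Influence requires one distribution that is worst for all targets at once. The distributionally robust maximum flow theorem of [Chen et al., 2020a] provides it. That theorem allows general random capacities, and its proof builds a distribution over cuts from a minimum cost flow problem.

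Two constructions are especially close to ours. Corollary 4 of [Chen et al., 2025] describes a worst-case distribution, once the main theorem is available, by testing one uniform variable against intervals placed according to the optimal solution. Our coupling is a modification of that recipe. Theorem 4 of [Matuschke, 2022] places intervals at truncated shortest path distances, in the more general setting of abstract networks. It bounds the probability that each individual path is hit by an induction along the path.

The other ideas we use are also established. Thresholding a fractional solution at a common uniform variable is the standard rounding for minimum cuts; see [Bertsimas et al., 1999]. Shifting a uniform variable modulo 1 to obtain prescribed marginals is the device behind systematic sampling [Madow, 1949]. Reading the variables of a compact program as probabilities is familiar from persistency models [Natarajan et al., 2009].

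One could assemble a flow-free proof from these earlier pieces. It would apply a union bound along paths, solve the linear program by shortest path distances, and analyze an interval coupling adjusted at the boundary. The proof below is simpler than that one as well. It never solves the linear program, it considers only one edge at a time, and its marginals need no adjustment. We have not found it in the literature.

The main theorem is proved in the text. Proofs of its consequences are collected in the Appendix.

### 2.1 Reachable Nodes and Closed Sets

Fix a finite directed graph $G=(V,E)$, a vector $\mathbf p\in[0,1]^E$ and a seed set $S\subseteq V$. Given $\mathbf c\in\{0,1\}^E$, the edge $(i,j)$ is *live* if $c_{ij}=1$ and *dead* otherwise. Let $A(\mathbf c,S)$ be the set of nodes reachable from $S$ along live edges, including $S$, and put $R(\mathbf c,S)=|A(\mathbf c,S)|$. For a random vector $\tilde{\mathbf c}$, we abbreviate these to $A$ and $R$.

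Call a set of nodes *closed* if no live edge leaves it. The definition of reachability can be restated as:

$$A \text{ is the smallest closed set containing } S. \tag{1}$$

We write $[x]^+=\max(x,0)$, and $\langle x\rangle=x-\lfloor x\rfloor$ for the fractional part of $x$.

## 3 The Linear Program for Correlation Robust Influence

Let $\Theta$ be the set of distributions of $\tilde{\mathbf c}\in\{0,1\}^E$ with $\mathbb P(\tilde c_{ij}=1)=p_{ij}$ for every edge, and define

$$f^{corr}(S):=\min_{\theta\in\Theta}\mathbb E_\theta[R(\tilde{\mathbf c},S)].$$

**Theorem 1** ([Chen et al., 2025, Theorem 1]). *For every $G$, $\mathbf p$ and $S$, the quantity $f^{corr}(S)-|S|$ is the optimal value of*

$$
\begin{aligned}
\min_{\boldsymbol\pi\in\mathbb R^V}\quad & \sum_{i\in V\setminus S}\pi_i\\
\text{s.t.}\quad & \pi_i=1 && \forall i\in S,\\
& \pi_i-\pi_j\le 1-p_{ij} && \forall (i,j)\in E,\\
& 0\le \pi_i\le 1 && \forall i\in V.
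\end{aligned}\tag{2}
$$

**Proof.** Since $\mathbb E_\theta[R]-|S|=\sum_{i\notin S}\mathbb P_\theta(i\in A)$, the following two claims suffice.

*(a) For every $\theta\in\Theta$, the vector $\pi_i:=\mathbb P_\theta(i\in A)$ is feasible.* Its entries lie in $[0,1]$ and equal 1 on $S$. An edge leaving $A$ is dead, so for every $(i,j)\in E$,

$$\pi_i-\pi_j\le \mathbb P_\theta(i\in A,\ j\notin A)\le 1-p_{ij}.$$

*(b) For every feasible $\boldsymbol\pi$, some $\theta\in\Theta$ has $\mathbb P_\theta(i\in A)\le\pi_i$ for all $i$.* Draw $\tilde q$ uniformly from $[0,1)$ and declare

$$(i,j)\text{ live}\iff\langle\tilde q-\pi_i\rangle<p_{ij}. \tag{3}$$

Each $\langle\tilde q-\pi_i\rangle$ is uniform on $[0,1)$, so the resulting distribution $\theta$ lies in $\Theta$. The set $T=\{i:\tilde q<\pi_i\}$ contains $S$. It is also closed: if $i\in T$, then $\langle\tilde q-\pi_i\rangle=\tilde q-\pi_i+1$, so a live edge $(i,j)$ gives

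$$\tilde q<\pi_i-(1-p_{ij})\le\pi_j.$$

By (1), $A\subseteq T$. Hence $\mathbb P_\theta(i\in A)\le\mathbb P(\tilde q<\pi_i)=\pi_i$. ∎

### 3.1 Worst-Case Distributions: Likelihoods and Structure

A distribution attaining $f^{corr}(S)$ is called *correlation-robust*. To describe these distributions, give each edge $(i,j)$ the length $1-p_{ij}$. Let $\phi_i^S$ be the shortest path distance from $S$ to $i$, which is $0$ on $S$ and $+\infty$ when no path exists. Set

$$\pi_i^*:=[1-\phi_i^S]^+.$$

**Corollary 1 (Influence likelihoods).** *The vector $\boldsymbol\pi^*$ is the unique optimal solution of (2), so*

$$f^{corr}(S)=\sum_{i\in V}[1-\phi_i^S]^+.$$

*Every $\theta\in\Theta$, including the independent one, satisfies $\mathbb P_\theta(i\in A)\ge\pi_i^*$ for all $i$. Equality holds at every node if and only if $\theta$ is correlation-robust.*

One shortest path computation therefore evaluates $f^{corr}(S)$. The equality case also determines how every optimal adversary treats shortest paths.

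**Corollary 2 (Shortest paths).** *Let $\theta$ be correlation-robust and let $\pi_i^*>0$. Almost surely, every shortest path from $S$ to $i$ has no dead edge if $i\in A$, and exactly one dead edge if $i\notin A$. In particular, these paths are all live with probability $\pi_i^*$, and otherwise none is.*

Now let $\theta^*$ be the distribution given by (3) at $\boldsymbol\pi=\boldsymbol\pi^*$. List the distances of all nodes as $\phi_{(1)}\le\dots\le\phi_{(|V|)}$.

**Corollary 3 (An explicit worst case).** *The distribution $\theta^*$ is correlation-robust and is supported on at most $|V|+|E|$ graphs. Under it, $A=\{i:\tilde q<\pi_i^*\}$ almost surely, and*

$$\mathbb P_{\theta^*}(R<m)=\min(\phi_{(m)},1),\qquad m=1,\dots,|V|. \tag{4}$$

**Example 1.** Take the path $1\to2\to3\to4$ with $S=\{1\}$ and all probabilities equal to $0.6$. Then $\boldsymbol\pi^*=(1,0.6,0.2,0)$, and (3) gives the following outcomes.

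| Range of $\tilde q$ | Live edges | $A$ |
|---|---|---|
| $[0,0.2)$ | $(1,2),(2,3)$ | $\{1,2,3\}$ |
| $[0.2,0.6)$ | $(1,2),(3,4)$ | $\{1,2\}$ |
| $[0.6,0.8)$ | $(2,3),(3,4)$ | $\{1\}$ |
| $[0.8,1)$ | $(2,3)$ | $\{1\}$ |

Each edge is live with probability $0.6$, and the expected influence is $1.8$.

**Remark 1.** When $\pi_i^*>\pi_j^*$, Corollary 4 of [Chen et al., 2025] makes $(i,j)$ dead exactly for $\tilde q\in[\pi_i^*-1+p_{ij},\,\pi_i^*]$. This interval can extend below zero. Read literally, the rule makes edge $(3,4)$ of Example 1 live with probability $0.8$ instead of $0.6$. Rule (3) wraps the excess around to the top of $[0,1)$, which restores the marginal. The conclusions of that corollary about the influenced set are unaffected.

## 4 Optimization

The same formula governs the choice of seeds. With the next section in mind, define

$$h_\alpha(S):=\sum_{i\in V}[\alpha-\phi_i^S]^+,\qquad \alpha\in[0,1],$$

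so that $f^{corr}=h_1$.

**Theorem 2** (cf. [Chen et al., 2025, Theorem 3]). *Each $h_\alpha$, and in particular $f^{corr}$, is nondecreasing and submodular, and vanishes at the empty set.*

For a set function with these three properties, [Nemhauser et al., 1978] show that adding an element of largest marginal gain $k$ times, starting from the empty set, achieves at least $1-1/e$ times the maximum over sets of size at most $k$. The greedy seed set $S^g$ therefore satisfies

$$f^{corr}(S^g)\ge(1-1/e)\max_{|S|\le k}f^{corr}(S).$$

This guarantee is the only place where we use an outside theorem.

## 5 Worst-Case CVaR

We turn from the mean of $R$ to its lower tail. Let $F_\theta$ be the distribution function of $R$ under $\theta$, and put $F_\theta^{-1}(u)=\inf\{t:F_\theta(t)>u\}$. The value at risk at level $\alpha<1$ is $F_\theta^{-1}(\alpha)$. For $\alpha\in(0,1]$, define

$$CVaR_\alpha^{corr}(S):=\min_{\theta\in\Theta}\ \frac1\alpha\int_0^\alpha F_\theta^{-1}(u)\,du. \tag{5}$$

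**Theorem 3** (cf. [Chen et al., 2025, Theorems 7 and 8]).

*(a) For every $\alpha\in(0,1]$, the distribution $\theta^*$ attains the minimum in (5), and*

$$CVaR_\alpha^{corr}(S)=\frac1\alpha\sum_{i\in V}[\alpha-\phi_i^S]^+.$$

*Consequently, $CVaR_\alpha^{corr}$ is nondecreasing and submodular.*

*(b) For $\alpha\in(0,1)$, the value at risk under $\theta^*$ is $\tau^*=|\{i:\phi_i^S\le\alpha\}|$. It is the largest integer $m$ with $\mathbb P_{\theta^*}(R<m)\le\alpha$, and it attains the outer maximum in the identity*

$$CVaR_\alpha^{corr}(S)=\max_{\tau\ge0}\Big\{\tau-\frac1\alpha\max_{d\in[0,1]}\big(d\tau-h_d(S)\big)\Big\}. \tag{6}$$

The greedy guarantee of Section 4 thus holds at every risk level.

## 6 Conclusions and Extensions

The constraints of (2) hold for the influence probabilities of every coupling, and they are exactly what rule (3) needs to keep the cascade inside a random level set. These two observations prove the main theorem.

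Both observations hold node by node. The same proof therefore applies when nodes carry arbitrary nonnegative weights, and $\theta^*$ is a worst case for all such weights at once. We have not revisited the results of [Chen et al., 2025] on NP-hardness, the price of correlations or the mixture model.

## Appendix

Below, "claim (a)" and "claim (b)" refer to the proof of Theorem 1.

### A Proofs for Section 3.1

**Proof of Corollary 1.** Let $\boldsymbol\pi$ be feasible. When $\phi_i^S$ is finite, summing the edge constraints along a shortest path from $S$ to $i$ gives $1-\pi_i\le\phi_i^S$. Together with nonnegativity, this shows that $\boldsymbol\pi\ge\boldsymbol\pi^*$.

The vector $\boldsymbol\pi^*$ is itself feasible. Its entries lie in $[0,1]$ and equal 1 on $S$. The constraint for $(i,j)$ is immediate if $\pi_i^*=0$, and otherwise

$$\pi_i^*-\pi_j^*\le\phi_j^S-\phi_i^S\le1-p_{ij}.$$

So $\boldsymbol\pi^*$ is the least feasible vector, and hence the unique optimum. By claim (a), the likelihood vector of any $\theta\in\Theta$ is feasible, so it is at least $\boldsymbol\pi^*$. By Theorem 1, it is optimal exactly when $\theta$ is correlation-robust. ∎

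**Proof of Corollary 2.** Let $N$ count the dead edges on a shortest path from $S$ to $i$. Then $N\ge\mathbf 1\{i\notin A\}$. The left side has mean $\phi_i^S$, and by Corollary 1 the right side has mean $1-\pi_i^*=\phi_i^S$. The two sides therefore agree almost surely. There are finitely many paths, so this holds for all shortest paths simultaneously. ∎

**Proof of Corollary 3.** The proof of claim (b) gives $A\subseteq T=\{i:\tilde q<\pi_i^*\}$. Corollary 1 gives $\mathbb P(i\in A)\ge\pi_i^*=\mathbb P(i\in T)$ for each $i$. Hence $A=T$ almost surely, and $\theta^*$ is correlation-robust.

Since $T=\{i:\phi_i^S<1-\tilde q\}$, we have $|T|<m$ exactly when $1-\tilde q\le\phi_{(m)}$. This proves (4).

Finally, view $[0,1)$ as a circle. Edge $(i,j)$ is live on the half-open arc of length $p_{ij}$ starting at $\pi_i^*$. These arcs have at most $|V|+|E|$ endpoints in total, and the graph is constant between consecutive endpoints. ∎

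### B Proof for Section 4

**Proof of Theorem 2.** Fix $i$ and put $w_s=[\alpha-\phi_i^{\{s\}}]^+\ge0$. The $i$-th term of $h_\alpha(S)$ is $\max_{s\in S}w_s$, where the empty maximum is 0. Adding a node $v$ to $S$ increases this term by

$$\Big[w_v-\max_{s\in S}w_s\Big]^+.$$

This gain is nonnegative and does not increase as $S$ grows. Summing over $i$ proves the theorem. ∎

### C Proof for Section 5

**Proof of Theorem 3.** Let $Q(u)=|\{i:\phi_i^S\le u\}|$, so that $\int_0^dQ(u)\,du=h_d(S)$. For $u\in[0,1)$ and $m=1,\dots,|V|$, equation (4) gives

$$F_{\theta^*}^{-1}(u)\ge m\iff\mathbb P_{\theta^*}(R<m)\le u\iff\phi_{(m)}\le u. \tag{7}$$

Thus $F_{\theta^*}^{-1}=Q$ on $[0,1)$, and $\theta^*$ achieves the value $h_\alpha(S)/\alpha$ in (5).

Now take any $\theta\in\Theta$. List the outcomes $\mathbf c$ in nondecreasing order of $R(\mathbf c,S)$, and assign them consecutive half-open subintervals of $[0,1)$ of lengths $\theta(\mathbf c)$. A uniform $\tilde u\in[0,1)$ then selects $\tilde{\mathbf c}\sim\theta$ with $R=F_\theta^{-1}(\tilde u)$. Therefore

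$$\int_0^\alpha F_\theta^{-1}(u)\,du=\sum_{i\in V}\mathbb P(i\in A,\ \tilde u<\alpha)\ge\sum_{i\in V}\big[\alpha-\mathbb P(i\notin A)\big]^+\ge h_\alpha(S).$$

The last step uses $\mathbb P(i\notin A)\le1-\pi_i^*\le\phi_i^S$, from Corollary 1. Together with Theorem 2, this proves part (a).

For part (b), the two descriptions of $\tau^*=Q(\alpha)$ follow from (7). Choosing $d=\alpha$ shows that the expression in braces in (6) is at most $h_\alpha(S)/\alpha$ for every $\tau$. At $\tau=\tau^*$, we have

$$d\tau^*-h_d(S)=\int_0^d\big(Q(\alpha)-Q(u)\big)\,du.$$

Since $Q$ is nondecreasing, this is maximized at $d=\alpha$. The expression in braces then equals $h_\alpha(S)/\alpha$, as required. ∎
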